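\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{definition}[lemma]{\sc Definition}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{assumption}{\sc Assumption}[section]
\newenvironment{proof}{\noindent{\bf Proof:\ }}{\hfill$\square$\medskip}

\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Potential Function Criterion for Heterogeneous Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the condition of Farokhi, Krichene, Bayen, and Johansson for a routing game with two types of users and continuously differentiable edge costs to have a potential function. We load the two types onto the network in both orders and write the difference of the resulting costs as a sum of double integrals, one for each edge. Necessity and sufficiency both follow from this identity, by the fundamental theorem of calculus and one exchange of the order of integration. As in the original proof, necessity requires the potential to account for deviations that change the demands. We show by an example that necessity fails otherwise. The same identity gives the exact condition for fixed demands, and it handles any finite number of types.
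\end{abstract}

\section{Introduction}

\subsection{Motivation}
Cars and trucks that share a road need not pay the same cost for it, and need not affect each other equally. This asymmetry can destroy the potential function that makes equilibria of routing games computable by minimization. For two types of users, Farokhi, Krichene, Bayen, and Johansson~\cite[Theorem~4.4]{FKBJ} gave a criterion: a potential exists exactly when the asymmetries of the edges sum to zero over the intersection of any two paths. Our aim is a proof of this theorem that is short, uses only first principles, and explains where the intersections come from.

\subsection{Related Work}
The potential for a single type is due to Beckmann, McGuire, and Winsten~\cite{BMW}. For several types, Dafermos~\cite{Dafermos} showed that symmetry on every edge is sufficient. In~\cite{FKBJ}, necessity of the weaker path condition is deduced from the Clairaut--Schwarz theorem. Sufficiency is proved separately, by proposing a formula, differentiating it under the integral sign for each type, and integrating back along curves.

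The shortest other proofs that we know come from the general theory of potential games, and take one of two routes. The first is that of Sandholm~\cite{S01}; see also~\cite[Section~3]{AND}. One shows that a potential is a function whose gradient is the vector of path costs, computes the Jacobian of that vector, and invokes the Clairaut--Schwarz theorem for necessity and the Poincar\'e lemma for sufficiency. Versions for fixed population masses, in which only feasible directions are tested, appear in~\cite{S09} and~\cite[Proposition~3.1]{DPS}. The second route is the derivative test of Monderer and Shapley~\cite[Theorem~4.5]{MS}, which Hwang and Rey-Bellet~\cite[Proposition~3]{HR} derive briefly from the calculus fact that a $\C^2$ function with zero mixed derivative is separable. That test assumes $\C^2$ utilities on intervals. Here the actions are vectors and the utilities need not be $\C^2$.

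Our ingredients are classical. Comparing two orders of play is the four-cycle test of~\cite[Theorem~2.8]{MS}. Building a potential one player at a time goes back to Rosenthal~\cite{Rosenthal}; see also~\cite[Theorem~3]{AND}. The computation on one edge is Green's formula for a rectangle, which also underlies the proof of the equality of mixed derivatives from Fubini's theorem~\cite{AM}. Finally, the auxiliary function $\Psi$ in the proof of~\cite[Lemma~4.3]{FKBJ} is a partial derivative of the function $G$ below.

\subsection{Contributions of the Article}
We evaluate the four-cycle in closed form, edge by edge, \emph{before} differentiating anything. The outcome is identity~\eqref{eq:key}, in which the path flows occur only in the limits of integration. This simplifies the earlier proofs in three ways.
\begin{itemize}
\item[-] One computation gives both directions of the theorem. It replaces both the Clairaut--Schwarz theorem and the Poincar\'e lemma.
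\item[-] There is no differentiation under an integral sign, no line integral, and no second derivative of a utility.
\item[-] The potential does not have to be guessed, and its $\C^2$ regularity is immediate.
\end{itemize}
The whole proof is contained in Lemmas~\ref{lem:orders} and~\ref{lem:gap}, and assumes only that the edge costs are $\C^1$.

One point in the statement needs care. In~\cite{FKBJ}, potentials are defined on the flows that meet given demands, but the proof of necessity applies the defining identity to flows that do not. Theorem~\ref{thm:main} proves the equivalence in the sense used by that proof. It also proves sufficiency for fixed demands, as stated there. Necessity for fixed demands is false (Subsection~\ref{sub:example}), and Corollary~\ref{cor:fixed} gives the correct condition.

We also treat any finite number of types, an extension proposed in~\cite{FKBJ}. These further criteria can be obtained from the general theory in~\cite{S01,S09} as well, so our contribution there is again the direct proof.

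\subsection{Article Organization}
Section~\ref{sec:model} sets up the game and discusses the domain of the potential. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:general}, on which that proof does not depend, covers more types and fixed demands. Section~\ref{sec:conclusions} concludes.

\section{A Heterogeneous Routing Game}\label{sec:model}

\subsection{Notation}
Let $\E$ be the finite edge set of a directed graph and $\P$ a finite set of admissible paths, each regarded as a subset of $\E$. Put $\Q=\mathbb{R}_{\geq0}^{\P}$. A vector $z\in\mathbb{R}^{\P}$ of path flows induces the edge flows
\[
\hat z_e=\sum_{p\in\P:\,e\in p}z_p .
\]
We write $\partial_i$ for the derivative in the $i$-th argument. On the boundary of an orthant, derivatives are one-sided.

\subsection{Problem Formulation}
There are $N$ types of users. A flow is a tuple $f=(f^1,\dots,f^N)\in\Q^N$, and $\phi_e=(\hat f^1_e,\dots,\hat f^N_e)$ lists its loads on edge $e$. Type $i$ pays $\tilde\ell^i_e(\phi_e)$ on edge $e$, and hence $\ell^i_p(f)=\sum_{e\in p}\tilde\ell^i_e(\phi_e)$ on path $p$.

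\begin{assumption}\label{as:C1}
Every edge cost $\tilde\ell^i_e:\mathbb{R}^N_{\geq0}\to\mathbb{R}$ belongs to $\C^1$.
\end{assumption}

This assumption is in force throughout. The nonnegativity and monotonicity assumed in~\cite{FKBJ} are not needed.

The \emph{abstract game} of~\cite{FKBJ} has one player for each type. Player $i$ chooses $f^i$ and minimizes the utility
\[
U_i(f)=\sum_{e\in\E}\int_0^{\hat f^i_e}
\tilde\ell^i_e(\hat f^1_e,\dots,\hat f^{i-1}_e,s,\hat f^{i+1}_e,\dots,\hat f^N_e)\d s .
\]
Since $f^i$ occurs only in the upper limits, $U_i(f)=0$ when $f^i=0$, and
\begin{equation}\label{eq:own}
\frac{\partial U_i}{\partial f^i_p}(f)=\ell^i_p(f).
\end{equation}

\begin{definition}\textsc{(Potential Function~\cite{MS})}
Let $\X=\X_1\times\dots\times\X_N$ with $\X_i\subseteq\Q$. A function $V:\X\to\mathbb{R}$ is a potential on $\X$ if, for each $i$, the difference $V-U_i$ does not depend on $f^i$. Equivalently, a move of player $i$ within $\X_i$ changes $V$ and $U_i$ by the same amount.
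\end{definition}

For types $i<j$, we define the asymmetry of an edge and of a pair of paths by
\[
\delta^{ij}_e=\partial_i\tilde\ell^j_e-\partial_j\tilde\ell^i_e,
\qquad
S^{ij}_{pq}(f)=\sum_{e\in p\cap q}\delta^{ij}_e(\phi_e).
\]
When $N=2$, we omit the superscripts $ij$ and write $f=(x,y)$. The condition of~\cite{FKBJ} is that $S_{pq}=0$ for all $p,q\in\P$.

Finally, $\P$ is partitioned into nonempty sets $\P_1,\dots,\P_K$, one for each source--destination pair. Given demands $F^i_k\geq0$, the feasible flows form the set $\A=\A_1\times\dots\times\A_N$, where
\[
\A_i=\Big\{z\in\Q\;\Big|\;\sum_{p\in\P_k}z_p=F^i_k\text{ for all }k\Big\}.
\]
A potential on $\Q^N$ restricts to a potential on $\A$, whatever the demands. The proof of necessity in~\cite[Lemma~4.2]{FKBJ} uses more than a potential on $\A$: it adds $\epsilon$ to a single path flow, which leaves $\A_i$, and equates the changes in $V$ and $U_i$. The following example shows that such moves are indispensable.

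\subsection{Example: Two Disjoint Routes}\label{sub:example}
Let $N=2$, and join one source to one destination by the paths $p=\{e_1\}$ and $q=\{e_2,e_3\}$. At loads $(s,t)$, let the pair $(\tilde\ell^1_e,\tilde\ell^2_e)$ be
\[
(s,\;s+t)\ \text{ on }e_1,\qquad (s+t,\;t)\ \text{ on }e_2,\qquad (s,\;t)\ \text{ on }e_3 .
\]
These costs satisfy all the assumptions of~\cite{FKBJ}. At every flow, $S_{pp}=1$, $S_{qq}=-1$, and $S_{pq}=S_{qp}=0$, so the condition fails.

Now give each type unit demand, and write $x=(\xi,1-\xi)$ and $y=(\eta,1-\eta)$. With $w(z)=z^2/2+(1-z)^2$, the utilities are
\[
U_1=w(\xi)+(1-\xi)(1-\eta),\qquad U_2=w(\eta)+\xi\eta .
\]
The polynomial $V=w(\xi)+w(\eta)+\xi\eta-\xi$ satisfies $V-U_1=w(\eta)+\eta-1$ and $V-U_2=w(\xi)-\xi$. It is therefore a potential on $\A$.

\section{Existence of a Potential Function}\label{sec:main}
In this section, $N=2$. Starting from the empty network, we can load type~1 and then type~2, or the reverse. The total costs of the two orders are
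\[
V_1(x,y)=U_1(x,0)+U_2(x,y),\qquad V_2(x,y)=U_2(0,y)+U_1(x,y).
\]
Let $G=V_1-V_2$. The first lemma says that a potential exists exactly when the order does not matter.

\begin{lemma}\label{lem:orders}
There is a potential on $\Q^2$ if and only if $G\equiv0$. In that case, $V_1$ is a potential and belongs to $\C^2$.
\end{lemma}

\begin{proof}
Move from $(0,0)$ to $(x,y)$. A potential changes by $V_1(x,y)$ if we pass through $(x,0)$, and by $V_2(x,y)$ if we pass through $(0,y)$. So its existence forces $G\equiv0$.

Conversely, let $V=V_1=V_2$. Then $V-U_1=U_2(0,y)$ and $V-U_2=U_1(x,0)$, so $V$ is a potential. By~\eqref{eq:own}, its partial derivatives are the path costs, which are $\C^1$.
\end{proof}

The second lemma computes the effect of the order.

\begin{lemma}\label{lem:gap}
$G\equiv0$ on $\Q^2$ if and only if $S_{pq}\equiv0$ on $\Q^2$ for all $p,q\in\P$.
\end{lemma}

\begin{proof}
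The contribution of edge $e$ to $G(x,y)$ is
\[
\int_0^{\hat y_e}\big[\tilde\ell^2_e(\hat x_e,t)-\tilde\ell^2_e(0,t)\big]\d t
-\int_0^{\hat x_e}\big[\tilde\ell^1_e(s,\hat y_e)-\tilde\ell^1_e(s,0)\big]\d s .
\]
Write the brackets as integrals of the continuous functions $\partial_1\tilde\ell^2_e$ and $\partial_2\tilde\ell^1_e$, and exchange the order of integration in the first term. This gives
\begin{equation}\label{eq:key}
G(x,y)=\sum_{e\in\E}\int_0^{\hat x_e}\!\!\int_0^{\hat y_e}\delta_e(s,t)\d t\d s .
\end{equation}
The variable $x_p$ moves the outer limit when $e\in p$, and $y_q$ moves the inner limit when $e\in q$. Hence
\[
\frac{\partial G}{\partial x_p}=\sum_{e\in p}\int_0^{\hat y_e}\delta_e(\hat x_e,t)\d t,
\qquad
\frac{\partial}{\partial y_q}\frac{\partial G}{\partial x_p}=S_{pq}.
\]
If $G\equiv0$, all $S_{pq}$ thus vanish. If all $S_{pq}$ vanish, each $\partial G/\partial x_p$ is independent of $y$ and equals its value at $y=0$, which is zero. Then $G(x,y)=G(0,y)=0$.
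\end{proof}

Together, the two lemmas are the theorem of~\cite{FKBJ}.

\begin{theorem}\label{thm:main}
Let $N=2$ and let the edge costs be $\C^1$. The abstract game has a potential $V\in\C^2$ on $\Q^2$ if and only if
\[
\sum_{e\in p\cap q}\big[\partial_1\tilde\ell^2_e(\hat x_e,\hat y_e)-\partial_2\tilde\ell^1_e(\hat x_e,\hat y_e)\big]=0
\]
for all $p,q\in\P$ and $x,y\in\Q$. When this holds, $V_1$ is a $\C^2$ potential on $\Q^2$, and hence on $\A$ for every choice of demands.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:orders} and~\ref{lem:gap}.
\end{proof}

\begin{remark}
Our proof of necessity uses no regularity of $V$. Also, $V_1$ is the potential displayed in~\cite[Lemma~4.3]{FKBJ}. That formula is
\[
U_1(x,y)+U_2(x,y)-\sum_{e\in\E}\int_0^{\hat y_e}\!\!\int_0^{\hat x_e}\partial_2\tilde\ell^1_e(s,t)\d s\d t,
\]
and the sum in it equals $U_1(x,y)-U_1(x,0)$.
\end{remark}

\section{More Types and Fixed Demands}\label{sec:general}
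The rectangles in~\eqref{eq:key} need not have a corner at the origin. Moving that corner extends the argument to arbitrary convex action sets. Below, $S^{ij}(f)$ is the matrix with entries $S^{ij}_{pq}(f)$, and $\X_i-\X_i$ is the set of differences of points of $\X_i$.

\begin{theorem}\label{thm:general}
Let the edge costs be $\C^1$, and let $\X_1,\dots,\X_N\subseteq\Q$ be nonempty and convex. There is a potential on $\X=\X_1\times\dots\times\X_N$ if and only if
\begin{equation}\label{eq:cond}
u^{\top}S^{ij}(f)\,v=0
\end{equation}
for all $i<j$, $f\in\X$, $u\in\X_i-\X_i$, and $v\in\X_j-\X_j$. Every potential is $\C^2$ relative to $\X$, in the sense that its derivative within $\X$ is given by the $\C^1$ vector of path costs.
\end{theorem}

\begin{proof}
Fix $i<j$ and the flows of all other types, which we suppress from the notation. Write $x=f^i$, $y=f^j$, and $D=U_j-U_i$. Choose $(a,b)\in\X_i\times\X_j$ and redefine
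\[
G(x,y)=D(x,y)-D(a,y)-D(x,b)+D(a,b).
\]
Edge $e$ contributes
\[
\int_{\hat b_e}^{\hat y_e}\big[\tilde\ell^j_e(\hat x_e,t)-\tilde\ell^j_e(\hat a_e,t)\big]\d t
-\int_{\hat a_e}^{\hat x_e}\big[\tilde\ell^i_e(s,\hat y_e)-\tilde\ell^i_e(s,\hat b_e)\big]\d s ,
\]
so, as in~\eqref{eq:key} and with oriented integrals,
\[
G(x,y)=\sum_{e\in\E}\int_{\hat a_e}^{\hat x_e}\!\!\int_{\hat b_e}^{\hat y_e}\delta^{ij}_e(s,t)\d t\d s .
\]
Put $u=x-a$, $v=y-b$, and $g(\sigma,\tau)=G(a+\sigma u,b+\tau v)$ for $\sigma,\tau\in[0,1]$. Differentiating the upper limits gives
\begin{equation}\label{eq:g}
\frac{\partial}{\partial\tau}\frac{\partial g}{\partial\sigma}
=\sum_{e\in\E}\hat u_e\hat v_e\,\delta^{ij}_e(\hat a_e+\sigma\hat u_e,\hat b_e+\tau\hat v_e)
=u^{\top}S^{ij}(a+\sigma u,b+\tau v)\,v .
\end{equation}

Suppose that $V$ is a potential. Then $D=(V-U_i)-(V-U_j)$ is a function of $y$ minus a function of $x$, so $G\equiv0$. At $\sigma=\tau=0$, equation~\eqref{eq:g} reads $(x-a)^{\top}S^{ij}(a,b)(y-b)=0$. Since $a,x\in\X_i$ and $b,y\in\X_j$ are arbitrary, bilinearity yields~\eqref{eq:cond}.

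Conversely, assume~\eqref{eq:cond}. Then~\eqref{eq:g} is zero and $g$ vanishes on both axes, so $G(x,y)=g(1,1)=0$. In other words,
\begin{equation}\label{eq:sep}
D(x,y)-D(x,b)\ \text{ does not depend on }x .
\end{equation}
Fix a flow $o\in\X$. Let $f^{[j]}=(f^1,\dots,f^j,o^{j+1},\dots,o^N)$ and $\Delta_jh=h(f^{[j]})-h(f^{[j-1]})$ for any function $h$ on $\X$. Define $V(f)=\sum_j\Delta_jU_j$. Subtracting the telescoping sum $U_i(f)=U_i(f^{[i-1]})+\sum_{j\geq i}\Delta_jU_i$ gives
\[
V(f)-U_i(f)=\sum_{j<i}\Delta_jU_j-U_i(f^{[i-1]})+\sum_{j>i}\Delta_j(U_j-U_i).
\]
The first two terms do not involve $f^i$. By~\eqref{eq:sep} with $b=o^j$, the last sum does not depend on $f^i$ either. Thus $V$ is a potential.

For the regularity claim, let $V$ be any potential, and move from $f\in\X$ to $\bar f\in\X$ along segments, one type at a time. On the $i$-th segment, $V$ changes as $U_i$ does. By~\eqref{eq:own} and continuity of the path costs,
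\[
V(\bar f)-V(f)=\sum_{i,p}\ell^i_p(f)\,(\bar f^i_p-f^i_p)+o(\|\bar f-f\|),
\]
as required.
\end{proof}

\begin{corollary}\label{cor:full}
If each $\X_i\subseteq\Q$ is convex with nonempty interior in $\mathbb{R}^{\P}$, there is a potential on $\X$ if and only if $S^{ij}_{pq}\equiv0$ on $\X$ for all $i<j$ and $p,q\in\P$. In particular, the criterion of Theorem~\ref{thm:main}, imposed on each pair of types, is valid on $\Q^N$ for every $N$.
\end{corollary}

\begin{proof}
Each set $\X_i-\X_i$ spans $\mathbb{R}^{\P}$.
\end{proof}

\begin{corollary}\label{cor:fixed}
For fixed demands, there is a potential on $\A$ if and only if
\[
S^{ij}_{pq}(f)-S^{ij}_{p'q}(f)-S^{ij}_{pq'}(f)+S^{ij}_{p'q'}(f)=0
\]
for all $i<j$ and $f\in\A$, all $p,p'\in\P_k$ with $F^i_k>0$, and all $q,q'\in\P_m$ with $F^j_m>0$.
\end{corollary}

\begin{proof}
Let $\mathbf{1}_p$ denote the unit vector of path $p$. A vector in $\A_i-\A_i$ sums to zero over each $\P_k$, and vanishes on $\P_k$ when $F^i_k=0$. It is therefore a combination of the vectors $\mathbf{1}_p-\mathbf{1}_{p'}$ with $p,p'\in\P_k$ and $F^i_k>0$. Conversely, $F^i_k(\mathbf{1}_p-\mathbf{1}_{p'})\in\A_i-\A_i$ for such $p,p'$. Hence~\eqref{eq:cond} holds exactly when it holds for these vectors and their counterparts for type $j$.
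\end{proof}

\begin{remark}
These corollaries cover the local readings of~\cite[Theorem~4.4]{FKBJ}. If $S^{ij}_{pq}$ vanishes only at feasible flows, there is still a potential on $\A$, by Corollary~\ref{cor:fixed}. If there is a potential only on a product of convex neighborhoods of the sets $\A_i$ in $\Q$, then $S^{ij}_{pq}$ still vanishes at every feasible flow, by Corollary~\ref{cor:full}.
\end{remark}

\subsection{Example: Two Disjoint Routes}
In the game of Subsection~\ref{sub:example}, identity~\eqref{eq:key} reads $G(x,y)=x_py_p-x_qy_q$. This is not identically zero, so there is no potential on $\Q^2$. However, $S_{pp}-S_{qp}-S_{pq}+S_{qq}=0$, so Corollary~\ref{cor:fixed} provides a potential on $\A$ for every choice of demands. The asymmetries of the two routes cancel when users can only switch from one to the other.

\section{Conclusions}\label{sec:conclusions}
For $\C^1$ edge costs, the failure of a two-type routing game to have a potential on all nonnegative flows is measured by the explicit function~\eqref{eq:key}. Its mixed derivatives are the sums over path intersections in~\cite{FKBJ}, which proves both directions of their criterion at once. The same computation applies to finitely many types and to fixed demands, where only second differences of these sums must vanish. We have not addressed a continuum of types.

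\end{document}
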